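\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\calD}{\mathcal D}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calO}{\mathcal O}
\newcommand{\calR}{\mathcal R}
\newcommand{\calS}{\mathcal S}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\MM}{\mathfrak M}
\newcommand{\GG}{\mathbb G}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bmat}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}
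\newcommand{\bvek}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\newcommand{\sbmat}[4]{\left[\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right]}
\newcommand{\sbvek}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Descriptor representations of modulated port-Hamiltonian systems\\ and the topology of fictitious resistors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study real finite-dimensional port-Hamiltonian (pH) systems whose Dirac and resistive structures depend smoothly on a point of a manifold $\Theta$, such as time, state or a parameter. If the storage relation has a global parametrization and Hamiltonian, the system is equivalent to a smooth pH descriptor system, without any rank assumption. This conversion cannot always preserve losslessness. For a smooth interconnection whose dissipated power has constant rank $\rho$, we prove that the smallest maximal rank of the dissipation matrix, among descriptor forms with unique multipliers, is $\rho+\kappa$. Here $\kappa$ counts the algebraic constraints that no stable deformation removes. It satisfies the sharp bound $\kappa\max\{\rho,1\}+\kappa(\kappa-1)/2\le\dim\Theta$ and is zero for contractible $\Theta$. In the lossless case it is zero exactly when a class in real $K$-theory vanishes.
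\end{abstract}

\section{Introduction}
Port-Hamiltonian (pH) models describe a physical system by the way it stores, routes and dissipates energy \cite{SJ14}. In many applications the routing is not constant. Kinematic constraints turn with the configuration, transmission ratios are adjusted during operation, and designs depend on parameters. Such systems are called \emph{modulated}.

Two formulations of pH systems are in use. The geometric one consists of a Dirac structure $\calD$, a Lagrange structure $\calL$ and a resistive structure $\calR$, and it arises from network modeling. The descriptor formulation is a differential-algebraic equation (DAE) whose coefficient matrix splits into a skew-symmetric part and a dissipation matrix $W\ge0$ \cite{BMXZ18,MM19}. It is the usual starting point for numerical methods. One would like to know whether the two describe the same systems.

For constant linear structures this is well understood. After \cite{SM18,GHR21,MS23,SMe23}, Gernandt, Philipp, Preuster and Schaller \cite{GPPS23} gave conversions in both directions, with dissipation and external ports. Their conversion to descriptor form introduces one multiplier for each algebraic constraint, and it gives $W=0$ for a lossless system. Fischer and Reis \cite{FR26} extended the correspondence to Hilbert spaces.

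For modulated systems, the passage from a descriptor system to a Dirac structure is in \cite{MM19}. In the other direction, \cite{DS99,SM20} and the recent work \cite{MS26} use local representations
\begin{equation}\label{e:classical}
\calD(\theta)=\{(J(\theta)e+C(\theta)\la,\;e): C(\theta)^\top e=0\},\qquad J=-J^\top .
\end{equation}
With continuous $C$, this forces the number $\dim\ker\calD=\rank C$ of algebraic constraints to be locally constant, since the left side is upper and the right side is lower semicontinuous. It therefore does not cover changes of rank, and it leaves the global question open.

The main contribution of this paper is a global answer, which shows that the conversion has a price and determines that price. Let $\Theta$ be the manifold on which the structures depend.
\begin{enumerate}
\item[(a)] Every smooth modulated geometric system whose storage relation has a global parametrization and Hamiltonian is equivalent to a smooth descriptor system. Solutions correspond one-to-one, and no rank condition is needed (Theorem~\ref{t:equiv}).
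\item[(b)] Suppose that the composition of $\calD$ and $\calR$ is smooth and that its dissipated power has constant rank $\rho$. This is automatic, with $\rho=0$, if there are no resistors. Among all continuous descriptor forms of the composition with unique multipliers, of any size,
\[
\min\ \max_{\theta\in\Theta}\ \rank W(\theta)=\rho+\kappa ,
\]
where $\kappa$ is a stable homotopy invariant (Theorem~\ref{t:main}). The $\kappa$ additional resistors are \emph{fictitious}: they absorb no power along any solution, yet they cannot be removed from the equations.
\item[(c)] For parameter families of linear systems as in (b) with positive definite energy, the same minimum holds among all continuous families of linear pH descriptor systems that have the same energy and whose solutions correspond one-to-one under a linear state map (Theorem~\ref{t:behav}).
\item[(d)] In the setting of (b), we have $\kappa\max\{\rho,1\}+\kappa(\kappa-1)/2\le\dim\Theta$, and this is sharp for all $\rho$ and $\kappa$. If $\Theta$ is contractible, then $\kappa=0$ (Theorem~\ref{t:sharp}). A smooth family of Dirac structures has a lossless descriptor form with unique multipliers exactly when its scattering matrix is stably null-homotopic (Corollary~\ref{c:lossless}).
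\end{enumerate}
In particular, there are lossless systems that need arbitrarily many fictitious resistors. The question of how small the resistive part can be made was raised for constant structures, and for the opposite conversion, at the end of \cite{GPPS23}.

Topological obstructions for families of linear systems go back to the work on continuous canonical forms \cite{Haz77}. The criterion in Corollary~\ref{c:lossless}(i) is a skew-symmetric counterpart of the theorem of Giroux and Latour on generating families of Lagrangian immersions \cite{Gir90,Lat91}. The filtration behind $\kappa$ is a version of the one in \cite{Mil85}, and Lemma~\ref{l:red}(ii) adapts a deformation known from symplectic reduction, cf.\ \cite{Nic97}. To our knowledge, the relation of this topology to the rank of the dissipation matrix is new.

Section~\ref{s:prelim} collects tools from linear algebra and topology. Section~\ref{s:two} introduces the two formulations, and Section~\ref{s:equiv} proves their equivalence. The minimal dissipation rank is determined in Section~\ref{s:min}. Section~\ref{s:concl} lists open problems.

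\section{Preliminaries from multi-valued linear algebra and topology}\label{s:prelim}
\noindent\textbf{Notation:} All spaces are real. Throughout, $\Theta$ is a connected smooth manifold of dimension $d$, without boundary and not necessarily compact. A \emph{family} is a map defined on $\Theta$, and we often omit the argument $\theta$. Families of subspaces are maps into a Grassmannian. For a square matrix $A$ we put $W_A=\frac12(A+A^\top)$ and $\gr^{-1}\!A=\{(Ae,e)\}$. We call $A$ \emph{monotone} if $W_A\ge0$. In that case $Av=0$ implies $W_Av=0$, so $\ker A=\ker A^\top$. The Moore--Penrose inverse is $A^\dagger$. For a subspace $\calM\subset\R^\nu\times\R^\nu$ of flow-effort pairs $(f,e)$ we write $\ker\calM=\{f:(f,0)\in\calM\}$. Direct sums of such subspaces are formed by stacking the flows and stacking the efforts. We use $j$ \emph{open} and $j$ \emph{shorted} ports,
\[
\calO_j=\{0\}\times\R^j,\qquad \calS_j=\R^j\times\{0\}.
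\]
For smooth approximation, Sard's theorem and intersection numbers we refer to \cite{Hir76}.

\begin{defn}
A subspace $\calM\subset\R^\nu\times\R^\nu$ is a \emph{maximal monotone structure} with $\nu$ ports if $\dim\calM=\nu$ and $\ip fe\ge0$ on $\calM$. Its \emph{loss rank} $\rho(\calM)$ is the rank of the quadratic form $\ip fe$ on $\calM$. The set of these structures with loss rank $\rho$ is denoted by $\MM_{\nu,\rho}$. The elements of $\MM_{\nu,0}$ are the \emph{Dirac structures}. A subspace $\calR$ is a \emph{maximal resistive structure} if $\calR^-=\{(-f,e):(f,e)\in\calR\}$ is maximal monotone and $\ip f{e'}=\ip{f'}e$ for all $(f,e),(f',e')\in\calR$.
\end{defn}

The identity $\|e+f\|^2-\|e-f\|^2=4\ip fe$ gives the well-known scattering representation. Each maximal monotone $\calM$ is described by $e-f=K(e+f)$ with a unique contraction $K$, its \emph{scattering matrix}. Thus
\begin{equation}\label{e:FG}
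\calM=\ran\bvek FG,\qquad F=\tfrac12(I-K),\quad G=\tfrac12(I+K),
\end{equation}
and we have $\ker\calM=\ker G$ and $\rho(\calM)=\rank(I-K^\top K)$. A family $\calM$ is continuous or smooth if and only if $K$ is.

Let $\GG_\nu\cong O(\nu,\nu)$ be the group of linear maps of $\R^\nu\times\R^\nu$ that preserve $\ip fe$.

\begin{prop}\label{p:orbit}
Let $0\le\rho\le\nu$.
\begin{enumerate}
\item[\rm(i)] $\MM_{\nu,\rho}$ is a submanifold of the Grassmannian, of dimension $\frac12\nu(\nu-1)+\rho\nu-\frac12\rho(\rho-1)$, on which $\GG_\nu$ acts transitively.
\item[\rm(ii)] If two continuous (smooth) families $\calM_0,\calM_1:\Theta\to\MM_{\nu,\rho}$ are homotopic, then $\calM_1=g\calM_0$ for a continuous (smooth) family $g:\Theta\to\GG_\nu$ that is homotopic to the constant $I$.
\end{enumerate}
\end{prop}
\begin{proof}
Any two elements of $\MM_{\nu,\rho}$ are isometric for the form $\ip fe$, so Witt's extension theorem gives transitivity. The set $\MM_{\nu,\rho}$ is a locally closed orbit, hence an embedded submanifold. Its open subset where $\ker\calM=\{0\}$ consists of the spaces $\gr^{-1}\!A$ with $W_A\ge0$ of rank $\rho$. This gives the dimension.

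For (ii), let $\calM_t$ be a homotopy, chosen smooth in the smooth case. By (i), the triples $(g,\theta,t)$ with $g\calM_0(\theta)=\calM_t(\theta)$ form a fibre bundle over $\Theta\times[0,1]$. Its section $g=I$ over $t=0$ extends to $\Theta\times[0,1]$.
\end{proof}

To treat non-compact $\Theta$ we use a theorem of Calder and Siegel \cite{CS78}. It implies that homotopic maps from a finite-dimensional normal space into a finite complex with finite fundamental group are \emph{uniformly} homotopic, that is, joined by a path of maps which is continuous for the supremum metric.

\begin{prop}\label{p:factor}
Let $\nu\ge3$ and let $V:\Theta\to SO(\nu)$ be smooth and homotopic to the constant $I$. Then $V=V_s\cdots V_1$ with finitely many smooth $V_i:\Theta\to SO(\nu)$ such that $I+V_i$ is everywhere invertible.
\end{prop}
\begin{proof}
The group $\pi_1(SO(\nu))$ is finite, so $V$ is uniformly homotopic to $I$. Subdivide the homotopy and approximate the intermediate maps uniformly by smooth ones. This gives smooth maps $I=U_0,U_1,\dots,U_s=V$ into $SO(\nu)$ with $\|U_i-U_{i-1}\|<1$ on $\Theta$. Put $V_i=U_iU_{i-1}^\top$.
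\end{proof}

\section{Two formulations of modulated pH systems}\label{s:two}
\subsection{Geometric representation}
The following definition is the modulated version of the one in \cite{SMe23,GPPS23}, with a possibly nonlinear storage relation as in \cite{SM20}.

\begin{defn}\label{d:geo}
A \emph{modulated geometric pH system} consists of
\begin{itemize}
\item a smooth family $\calD$ of Dirac structures with $n+r+m$ ports,
\item a smooth family $\calR$ of maximal resistive structures with $r$ ports,
\item a storage relation $\calL=\{(\xi(\zeta),\eta(\zeta))\}\subset\R^n\times\R^n$, where $(\xi,\eta)$ is a smooth embedding of an open subset of $\R^n$ and $(\mathrm D\xi)^\top\eta=\nabla\calH$ for a Hamiltonian $\calH(\zeta)$,
\item a smooth \emph{modulation} $\vartheta:[0,\infty)\times\calL\to\Theta$.
\end{itemize}
A \emph{solution} on an interval is a continuous tuple $(u,x,y,e_L,f_R,e_R)$ with $x\in C^1$ such that, at each time $t$ and with $\theta=\vartheta(t,x,e_L)$,
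\begin{equation}\label{e:geo}
(-\dot x,f_R,y,e_L,e_R,u)\in\calD(\theta),\qquad (x,e_L)\in\calL,\qquad (f_R,e_R)\in\calR(\theta).
\end{equation}
\end{defn}

The storage relation may be any linear Lagrange structure or the graph of any smooth gradient. Eliminating the resistive port gives the \emph{composition}
\begin{equation}\label{e:comp}
\calM=\{(f,y,e_L,u): (f,f_R,y,e_L,e_R,u)\in\calD\text{ for some }(f_R,e_R)\in\calR\}.
\end{equation}
It is maximal monotone for every $\theta$, see \cite{MS23,SMe23}. The quadratic form $\ip f{e_L}+\ip yu$ on $\calM$ is the dissipated power. If $r=0$, then $\calM=\calD$.

\subsection{Descriptor systems and descriptor forms}
\begin{defn}[cf.\ \cite{BMXZ18,MM19}]\label{d:dae}
A \emph{modulated pH descriptor system} is a DAE
\begin{equation}\label{e:dae}
\bvek{\frac{\mathrm d}{\mathrm dt}E(z)}{y}=\bmat{J-R}{B-P}{(B+P)^\top}{S+N}\bvek{Q(z)}u .
\end{equation}
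Here $E$ and $Q$ are smooth maps from an open subset of $\R^q$ to $\R^q$ with $(\mathrm DE)^\top Q=\nabla\calH$. The coefficients are families, evaluated at $\theta=\vartheta(t,z)$, such that
\[
\Gamma=\bmat JB{-B^\top}{-N}=-\Gamma^\top,\qquad W=\bmat RP{P^\top}S=W^\top\ge0 .
\]
We call $W$ the \emph{dissipation matrix}. A \emph{solution} is a continuous triple $(u,z,y)$ with $E(z)\in C^1$ that satisfies \eqref{e:dae}.
\end{defn}

Equation \eqref{e:dae} reads $(-\frac{\mathrm d}{\mathrm dt}E(z),y)=A(Q(z),u)$ with $A=W-\Gamma$, and every monotone matrix $A$ is of this form. The conversion of a geometric system therefore rests on replacing a relation by a monotone matrix with multipliers.

\begin{defn}\label{d:form}
Let $\calM$ be a family of maximal monotone structures with $\nu\ge1$ ports. A \emph{descriptor form} of $\calM$ with $\ell$ multipliers is a family $A$ of monotone matrices of size $\nu+\ell$ such that, for all $\theta$,
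\begin{enumerate}
\item[(F1)] $\calM=\{(f,e): A(e,\la)=(f,0)\text{ for some }\la\in\R^\ell\}$;
\item[(F2)] $A(0,\la)=0$ implies $\la=0$.
\end{enumerate}
\end{defn}

Condition (F2) says that $(f,e)$ determines the multiplier. For example, \eqref{e:classical} with injective $C$ is the descriptor form $\sbmat JC{-C^\top}0$. Allowing a non-zero lower right block is what makes changes of rank possible.

\begin{lem}\label{l:red}
Let $A$ be a continuous family of monotone matrices that satisfies {\rm(F2)}. Define $\calM$ by {\rm(F1)}, and let $\calZ=\{v:Av\in\R^\nu\times\{0\}\}$.
\begin{enumerate}
\item[\rm(i)] $\calZ$ and $\calM$ are continuous families of $\nu$-dimensional subspaces, and they are smooth if $A$ is. The structure $\calM$ is maximal monotone, and $\rho(\calM)$ is the rank of $\ip{W_Av}v$ on $\calZ$. The multiplier is a linear function of $(f,e)\in\calM$ that depends continuously on $\theta$.
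\item[\rm(ii)] The subspaces
\[
\calM^\tau=\{(f,h,e,\tau\la):A(e,\la)=(f,\tau h)\},\qquad \tau\in[0,1],
\]
form a homotopy of maximal monotone structures from $\calM\oplus\calS_\ell$ to $\gr^{-1}\!A$. Moreover, $\rho(\calM)\le\rho(\calM^\tau)\le\rank W_A$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $A_2$ consist of the last $\ell$ rows of $A$. Since $\ker A=\ker A^\top$, condition (F2) shows that $A_2$ has rank $\ell$. Hence $\calZ=\ker A_2$ has dimension $\nu$ and is as regular as $A$. By (F2), the map $v=(e,\la)\mapsto(f,e)$ is an isomorphism from $\calZ$ onto $\calM$, and $\ip fe=\ip{W_Av}v$. This proves (i).

The triples $(e,\la,h)$ with $A_2(e,\la)=\tau h$ form a space of dimension $\nu+\ell$ that is continuous in $(\theta,\tau)$. On it, the map $(e,\la,h)\mapsto(f,h,e,\tau\la)$ is injective by (F2), also for $\tau=0$. Its image is $\calM^\tau$, and $\ip fe+\ip h{\tau\la}=\ip{W_Av}v$. This gives monotonicity and the upper bound on the loss rank. The triples with $h=0$ give the lower bound. The endpoints are read off from the definition.
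\end{proof}

\section{Equivalence of the modulated formulations}\label{s:equiv}
\subsection{From geometric pH to descriptor pH}
We begin with an explicit construction that involves no rank decisions.

\begin{prop}\label{p:explicit}
Let $\calM$ be a smooth family of maximal monotone structures, with $F,G$ as in \eqref{e:FG}. Let $Y$ be a smooth family of monotone matrices such that $F+YG$ is everywhere invertible. Then
\begin{equation}\label{e:AY}
A\bvek e\la=\bvek{F\la+Y^\top(e-G\la)}{-(F+YG)^\top(e-G\la)}
\end{equation}
is a smooth descriptor form of $\calM$, and $\rank W_A=\rho(\calM)+\rank W_Y$. The choice $Y=I$ is always admissible and gives
\begin{equation}\label{e:univ}
A=\bmat I{-K}{-I}{\frac12(I+K)}.
\end{equation}
\end{prop}
\begin{proof}
Put $w=e-G\la$. Substituting $e=G\la+w$, the mixed terms cancel and
\[
\ip{A(e,\la)}{(e,\la)}=\ip{F\la}{G\la}+\ip{Yw}w .
\]
Since $\la$ and $w$ are independent variables, $A$ is monotone and $W_A$ has the stated rank. The equation $A(e,\la)=(f,0)$ holds exactly when $e=G\la$ and $f=F\la$. As $F+G=I$, we then have $\la=e+f$. This proves (F1) and (F2).
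\end{proof}

\begin{thm}\label{t:equiv}
Let a system as in Definition~\ref{d:geo} be given, and let $A_D$ and $A_R$ be smooth descriptor forms of $\calD$ and $\calR^-$. Then there is a descriptor system \eqref{e:dae} with smooth coefficients, with the same Hamiltonian and modulation, and with the following properties:
\begin{enumerate}
\item[\rm(i)] Its solutions are in one-to-one correspondence with those of \eqref{e:geo}, with the same $u$ and $y$.
\item[\rm(ii)] Its dissipation matrix is the sum of $W_{A_D}$ and $W_{A_R}$, each extended by zeros.
\end{enumerate}
Such forms always exist. With \eqref{e:univ}, the state dimension is $2n+3r+m$ and the coefficients are affine functions of the scattering matrices of $\calD$ and $\calR^-$.
\end{thm}
\begin{proof}
Let $\la_D$ and $\la_R$ be the multipliers of the two forms, and set
\[
z=(\zeta,e_R,\la_D,\la_R),\qquad E(z)=(\xi(\zeta),0,0,0),\qquad Q(z)=(\eta(\zeta),e_R,\la_D,\la_R).
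\]
Then $(\mathrm DE)^\top Q$ is the gradient of $z\mapsto\calH(\zeta)$. On the variables $(e_L,e_R,\la_D,\la_R,u)$ let $A$ be the sum of $A_D$, acting on $(e_L,e_R,u,\la_D)$, and $A_R$, acting on $(e_R,\la_R)$. This matrix is monotone and satisfies (ii).

With $x=\xi(\zeta)$ and $e_L=\eta(\zeta)$, the DAE is
\[
(-\dot x,0,0,0,y)=A(e_L,e_R,\la_D,\la_R,u).
\]
Denote by $f_R$ and $f_R'$ the contributions of $A_D$ and $A_R$ to the second row. The first, third and fifth rows give the Dirac inclusion in \eqref{e:geo}. The fourth row gives $(f_R',e_R)\in\calR^-$, and the second gives $f_R'=-f_R$. So each solution of the DAE yields a solution of \eqref{e:geo}.

Conversely, a solution of \eqref{e:geo} determines a unique continuous $\zeta$, because $(\xi,\eta)$ is an embedding. By Lemma~\ref{l:red}(i), it determines unique continuous $\la_D$ and $\la_R$ for which the DAE holds with this $f_R$. The two assignments are inverse to each other.
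\end{proof}

\begin{rem}\label{r:three}
One would like a conversion to be smooth, to have unique multipliers, and to satisfy $\rank W_A=\rho(\calM)$. Any two of these can be achieved. A pointwise conversion as in \cite{GPPS23} has the last two properties, and \eqref{e:univ} has the first two. Formula \eqref{e:AY} with $Y=0$ has the first and the third. It still satisfies (F1), because $F$ is monotone and hence $F^\top w=0$ gives $(F\la,G\la+w)=(F(\la+w),G(\la+w))$. Section~\ref{s:min} decides, for constant loss rank, when all three are possible.
\end{rem}

\subsection{From descriptor pH to geometric pH}\label{s:back}
This direction needs nothing new. Assume that $z\mapsto(E(z),Q(z))$ is an embedding, which for linear maps means $\ker E\cap\ker Q=\{0\}$. The construction of \cite{MM19,GPPS23} takes its image as $\calL$ and, up to the order of the ports, sets
\begin{equation}\label{e:back}
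\calD=\gr^{-1}\bmat{-\Gamma}{-I}I0,\qquad \calR=\{(f_R,-Wf_R)\}.
\end{equation}
Their composition is $\gr^{-1}(W-\Gamma)$. These formulas are smooth in the coefficients, so they apply unchanged under modulation.

We note one consequence. Let $\calM$ be any smooth family of maximal monotone structures, and write its form \eqref{e:univ} as $W-\Gamma$. If $\la$ is kept as a multiplier, then the skew-symmetric matrix in \eqref{e:back} satisfies (F2). By Lemma~\ref{l:red} it defines a smooth family of Dirac structures, whose composition with $\calR$ is $\calM$. Hence every smooth family $\calM$ arises as in \eqref{e:comp}.

\section{Minimal dissipation of descriptor representations}\label{s:min}
The number of algebraic constraints that $\calM$ imposes on the efforts is $\dim\ker\calM$. The following invariant counts how many of them cannot be deformed away.

\begin{defn}\label{d:kappa}
Let $\calM:\Theta\to\MM_{\nu,\rho}$ be smooth. Its \emph{constraint number} $\kappa(\calM)$ is the least $k\ge0$ with the following property. For some $i,j\ge0$, the family $\calM\oplus\calO_i\oplus\calS_j$ is homotopic in $\MM_{\nu+i+j,\rho}$ to a family $\calM'$ with $\dim\ker\calM'(\theta)\le k$ for all $\theta$.
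\end{defn}

\begin{thm}\label{t:main}
Let $\calM:\Theta\to\MM_{\nu,\rho}$ be smooth and let $\kappa=\kappa(\calM)$.
\begin{enumerate}
\item[\rm(i)] Every continuous descriptor form $A$ of $\calM$, with any number of multipliers, satisfies $\rank W_A(\theta)\ge\rho+\kappa$ for some $\theta$.
\item[\rm(ii)] There is a smooth descriptor form $A$ of $\calM$ with $\rank W_A(\theta)\le\rho+\kappa$ for all $\theta$ and with at most $\nu+\rho+\kappa+d+1$ multipliers.
\end{enumerate}
\end{thm}

No assumption is made on $\dim\ker\calM$, and the rank of $W_A$ may vary with $\theta$.

\subsection{The lower bound}
The idea is to separate the fictitious part of the dissipation and to replace it by new ports.

\begin{proof}[Proof of Theorem~\ref{t:main}{\rm(i)}]
Let $A$ be a continuous descriptor form with $\ell$ multipliers, write $W=W_A$, and suppose that $\rank W\le\rho+k$ everywhere. We show that $\kappa\le k$.

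Let $\calZ$ be as in Lemma~\ref{l:red}. The space $W^{1/2}\calZ$ has constant dimension $\rho$, so the orthogonal projection $\Pi$ onto it is continuous. Put
\[
X=W^{1/2}(I-\Pi)W^{1/2}.
\]
Then $X$ is continuous and symmetric, $X\calZ=\{0\}$, and $W-X\ge0$ has rank $\rho$. Since $\ran\Pi\subset\ran W^{1/2}$, we have $\rank X=\rank W-\rho\le k$.

Introduce $\nu+\ell$ new ports with efforts $e'$. For $v=(e,\la)$ define
\[
\widehat A\bvek v{e'}=\bmat{A-X}X{-X}0\bvek v{e'},
\]
and regard $(e,e')$ as efforts and $\la$ as multiplier. The symmetric part of $\widehat A$ is $\diag(W-X,0)$, so $\widehat A$ is monotone and $\rank W_{\widehat A}=\rho$. It satisfies (F2): if $e=0$, $e'=0$ and $\widehat A(v,0)=0$, then $Xv=0$, hence $Av=0$ and $\la=0$.

Let $\widehat\calM$ be the family defined by $\widehat A$. For $v\in\calZ$ and $e'\in\ker X$ we have $\widehat A(v,e')=(Av,0)$. Therefore
\[
\calN:=\calM\oplus(\{0\}\times\ker X)\subset\widehat\calM .
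\]
In particular $\rho(\widehat\calM)\ge\rho$. The homotopy of Lemma~\ref{l:red}(ii) for $\widehat A$ thus has loss rank exactly $\rho$ throughout. By Proposition~\ref{p:orbit}(ii) there is a continuous family $g$, homotopic to $I$, with
\[
g(\widehat\calM\oplus\calS_\ell)=\gr^{-1}\!\widehat A .
\]
The family $\calM'=g(\calM\oplus\calO_{\nu+\ell}\oplus\calS_\ell)$ is homotopic to $\calM\oplus\calO_{\nu+\ell}\oplus\calS_\ell$ within loss rank $\rho$. At each $\theta$, it contains $g(\calN\oplus\calS_\ell)$ as a subspace of codimension $\rank X\le k$. This subspace lies in $\gr^{-1}\!\widehat A$, so it contains no non-zero pair with zero effort. Hence $\dim\ker\calM'\le k$ everywhere.
\end{proof}

\subsection{Attaining the bound}
We call a smooth family \emph{$c$-representable} if it has a smooth descriptor form with $\rank W_A\le c$ everywhere. The first lemma shows that one fictitious resistor per constraint suffices.

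\begin{lem}\label{l:local}
If $\calM:\Theta\to\MM_{\nu,\rho}$ is smooth and $\dim\ker\calM\le k$ everywhere, then $\calM\oplus\calO_\nu$ is $(\rho+k)$-representable.
\end{lem}
\begin{proof}
We first find a smooth family $X=X^\top\ge0$ of rank at most $k$ that acts as the identity on $\ker G=\ker\calM$. If $k\ge\nu$, take $X=I$. Otherwise the $(k+1)$-st smallest eigenvalue of $G^\top G$ is continuous and positive on $\Theta$. Choose a smooth positive function $\delta$ below it, and a non-negative $\chi\in C_c^\infty((-1,1))$ with $\chi(0)=1$. Then $X=\chi(G^\top G/\delta)$ has the required properties. Its smoothness follows from the Fourier inversion formula for $\chi$.

For $\calM\oplus\calO_\nu$, the matrices in \eqref{e:FG} are $\widetilde F=\diag(F,0)$ and $\widetilde G=\diag(G,I)$. Let $Y=\sbmat0{-I}IX$, so that $W_Y\ge0$ has rank at most $k$. If $(\widetilde F+Y\widetilde G)(a,a')=0$, then $a'=Fa$ and $Ga=-Xa'$. Thus
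\[
0\le\ip{Fa}{Ga}=-\ip{Xa'}{a'},
\]
which gives $Xa'=0$ and $Ga=0$. Now $a'=Fa=a\in\ker G$, so $a=a'=Xa'=0$. Hence Proposition~\ref{p:explicit} applies.
\end{proof}

Next we show that representability is preserved by the operations in Definition~\ref{d:kappa}.

\begin{lem}\label{l:ops}
For smooth families the following hold.
\begin{enumerate}
\item[\rm(i)] $\calM$ is $c$-representable if and only if $\calM\oplus\calO_i\oplus\calS_j$ is.
\item[\rm(ii)] If the Dirac families with scattering matrices $U_1$ and $U_2$ are $0$-representable, then so is the one with scattering matrix $U_2U_1$.
\item[\rm(iii)] A family of Dirac structures that is homotopic in $\MM_{\nu,0}$ to a constant is $0$-representable.
\item[\rm(iv)] If $\calM$ is $c$-representable and $g:\Theta\to\GG_\nu$ is homotopic to $I$, then $g\calM$ is $c$-representable.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The structures $\calO_1$ and $\calS_1$ have the forms $[0]$ and $\sbmat01{-1}0$, and direct sums of forms are forms. Conversely, take a form of $\calM\oplus\calO_i\oplus\calS_j$. Delete the rows and columns of the open ports, and declare the efforts of the shorted ports to be multipliers. This sets the efforts of the open ports and the flows of the shorted ports to zero. By (F1), the other variables of these ports then vanish as well. So the new matrix satisfies (F1) and (F2) for $\calM$, and the rank of its symmetric part has not increased.

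(ii) Let $A_1,A_2$ be skew-symmetric forms, and write $A_i(e_i,\la_i)=(f_i,h_i)$. We couple them through a circulator, that is, we define
\[
A(e,e_1,\la_1,e_2,\la_2)=(e_1-e_2,\;f_1-e+e_2,\;h_1,\;f_2+e-e_1,\;h_2),
\]
where all variables except $e$ are multipliers. This matrix is skew-symmetric. The three equations $f=e_1-e_2$, $f_1=e-e_2$, $f_2=e_1-e$ are equivalent to
\[
e_1+f_1=e+f,\qquad e_2+f_2=e_1-f_1,\qquad e-f=e_2-f_2 .
\]
The equations $h_i=0$ encode $e_i-f_i=U_i(e_i+f_i)$. So the relation defined by $A$ is $e-f=U_2U_1(e+f)$. If $e=f=0$, then successively $e_1=f_1=0$ and $e_2=f_2=0$, whence $\la_1=0$ and $\la_2=0$. This is (F2).

(iii) By (i) we may assume $\nu\ge3$. The scattering matrix $U$ is homotopic to one of the constants $U_0=\diag(1,\dots,1,\pm1)$, which describe open and shorted ports and are $0$-representable. Proposition~\ref{p:factor} gives $U=V_s\cdots V_1U_0$. Each $V_i$ has the skew-symmetric form $(I-V_i)(I+V_i)^{-1}$, without multipliers. Now apply (ii).

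(iv) The family
\[
\calD_g=\{(f,-f',e,e'):(f,e)=g(f',e')\}
\]
consists of Dirac structures with $2\nu$ ports and is homotopic to a constant. By (iii) it has a smooth skew-symmetric form. Add to it a form of $\calM$ acting on $e'$ and its own multipliers, and declare $e'$ to be a multiplier. As in the proof of Theorem~\ref{t:equiv}, the row of $e'$ makes the two flows at that port cancel. The resulting relation is $\{g(f',e'):(f',e')\in\calM\}=g\calM$. If $(f,e)=0$, then $(f',e')=0$, so all multipliers vanish. The symmetric part comes only from the form of $\calM$.
\end{proof}

These constructions may create many multipliers. Most of them can be eliminated again.

\begin{lem}\label{l:size}
A $c$-representable family with $\nu$ ports has a smooth descriptor form with $\rank W_A\le c$ and at most $\nu+c+d+1$ multipliers.
\end{lem}
\begin{proof}
Let $A$ be a smooth form with $\rank W_A\le c$ and $\ell\ge\nu+c+d+2$. We remove two multipliers. Let $A_{22}$ be the lower right $\ell\times\ell$ block and $J_{22}$ its skew-symmetric part. By (F2), $\dim\ker A_{22}\le\nu$, so $\dim\ker J_{22}\le\nu+c$.

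Near any point of $\Theta$, some fixed $\ell-\nu-c$ rows of $J_{22}$ are independent. There, $\ker J_{22}$ lies in a smooth bundle of rank $\nu+c$. Since $d+\nu+c<\ell$, the union of all spaces $\ker J_{22}(\theta)$ has measure zero. Choose a unit vector $v$ outside it. Then $w=J_{22}v/\|J_{22}v\|$ maps $\Theta$ smoothly into the unit sphere of $v^\perp$. This sphere has dimension $\ell-2>d$, so $w$ omits a point $w_0$. The reflection along $w-w_0$ is smooth in $\theta$, fixes $v$ and maps $w_0$ to $w$. Hence $v,w$ extend to a smooth orthonormal frame of $\R^\ell$, which we use as coordinates for the multipliers.

The $2\times2$ block of $A_{22}$ belonging to $v,w$ has a positive semidefinite symmetric part and a non-zero skew-symmetric part, so it is invertible. Solve the two corresponding equations for these two multipliers, and let $\Phi$ express all variables in terms of the remaining ones. The Schur complement $\Phi^\top A\Phi$ is smooth, inherits (F1) and (F2), and has the symmetric part $\Phi^\top W_A\Phi$.
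\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}{\rm(ii)}]
Let $\calM'$, $i$, $j$ be as in Definition~\ref{d:kappa}, with $k=\kappa$. The condition $\dim\ker\calM'\le\kappa$ is open, so we may take $\calM'$ smooth. By Lemmas~\ref{l:local} and~\ref{l:ops}(i), it is $(\rho+\kappa)$-representable. Proposition~\ref{p:orbit}(ii) gives $\calM\oplus\calO_i\oplus\calS_j=g\calM'$ with a smooth $g$ homotopic to $I$. By parts (iv) and (i) of Lemma~\ref{l:ops}, $\calM$ is $(\rho+\kappa)$-representable. Lemma~\ref{l:size} bounds the number of multipliers.
\end{proof}

\subsection{The bound in terms of solutions}
Theorem~\ref{t:main} concerns the algebraic notion of a descriptor form. We now show that, for linear systems with positive definite energy, the same bound follows from the correspondence of solutions.

Consider a smooth family of time-invariant geometric systems, each with $\theta$ held fixed and with the storage relation $e_L=H(\theta)x$, where $H=H^\top>0$. For fixed $\theta$, the resistive variables in \eqref{e:comp} can be chosen linearly in the others. The input-state-output trajectories therefore form the set
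\[
\mathfrak B(\calM)=\{(u,x,y)\in C\times C^1\times C:(-\dot x,y,Hx,u)\in\calM\text{ on }[0,\infty)\}.
\]

\begin{defn}
A continuous family of linear time-invariant systems \eqref{e:dae}, with matrices $E(\theta),Q(\theta)\in\R^{q\times q}$, is \emph{equivalent} to this geometric family if there is a continuous family $T(\theta)\in\R^{n\times q}$ such that for every $\theta$
\begin{itemize}
\item the energies agree, that is, $Q^\top E=T^\top HT$;
\item $(u,z,y)\mapsto(u,Tz,y)$ maps the solutions of \eqref{e:dae} on $[0,\infty)$ bijectively onto $\mathfrak B(\calM)$.
\end{itemize}
\end{defn}

\begin{thm}\label{t:behav}
Let $H>0$, and assume that the composition $\calM$ in \eqref{e:comp} is smooth with constant loss rank $\rho$. Then the minimum of $\max_\theta\rank W(\theta)$ over all equivalent descriptor families, of any dimension $q$, is $\rho+\kappa(\calM)$. It is attained by a smooth family.
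\end{thm}
\begin{proof}
Take the form from Theorem~\ref{t:main}(ii), and put $z=(x,\la)$, $E=\diag(I,0)$, $Q=\diag(H,I)$ and $T=[I\ \,0]$. This is a smooth equivalent family with $\rank W\le\rho+\kappa$. It remains to prove the lower bound.

\emph{Step 1: For fixed $\theta$, the set $\mathfrak B(\calM)$ determines the maximal monotone structure $\calM$.} Let $V$ be the space of all $x$ for which $Hx$ occurs as storage effort in $\calM$, and let $V'=(HV)^\perp$. Since $H>0$, we have $\R^n=V\oplus V'$. By maximality, $(f,0,0,0)\in\calM$ for all $f\in V'$. So $\calM$ is spanned by these elements and the subspace $\calM_V$ of its elements with storage flow in $V$. In particular, the map $\calM_V\to V$, $(f,y,Hx,u)\mapsto x$, has a linear right inverse $\sigma$.

Every trajectory has $x(t)\in V$, so $(-\dot x,y,Hx,u)(0)\in\calM_V$. Conversely, let $p\in\calM_V$ have state $x_0$. Solve the affine differential equation in $V$ which states that $-\dot x$ is the storage flow of $p+\sigma(x-x_0)$, with $x(0)=x_0$. Reading $u$ and $y$ off the same element gives a trajectory with initial value $p$. Hence $\mathfrak B(\calM)$ determines $\calM_V$ and $V$, and therefore $\calM$.

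\emph{Step 2: Reduction to $Q=I$.} Let an equivalent family be given. If $Qz_0=0$, then $(0,z_0,0)$ is a constant solution, and $\ip{HTz_0}{Tz_0}=\ip{Ez_0}{Qz_0}=0$. So $Tz_0=0$, and injectivity gives $z_0=0$. Thus $Q$ is invertible. Replacing $z$ by $Qz$ leaves $W$ unchanged, so we may assume $Q=I$ and $E=T^\top HT$.

\emph{Step 3: A descriptor form of $\calM$.} Put $C=HT$ and write $(W-\Gamma)(z,u)=(a,b)$. With efforts $(e,u)$ and multipliers $(z,\mu)$, define
\[
\widetilde A(e,u,z,\mu)=(\mu,\;b,\;a-C^\top\mu,\;Cz-e).
\]
The quadratic form of $\widetilde A$ is $\ip{W(z,u)}{(z,u)}$. So $\widetilde A$ is continuous and monotone, with $\rank W_{\widetilde A}=\rank W$. If $\widetilde A(0,0,z,\mu)=0$, then $\mu=0$, $Tz=0$ and $(0,z,0)$ is a constant solution, so $z=0$. Hence (F2) holds, and $\widetilde A$ defines a maximal monotone family $\widetilde\calM$.

For $x=Tz$ we have $Ez=C^\top x$, and $C^\top$ is injective on $\ran T$. Thus $Ez\in C^1$ if and only if $x\in C^1$. The DAE is then equivalent to
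\[
\widetilde A(Hx,u,z,-\dot x)=(-\dot x,y,0,0).
\]
Conversely, each trajectory in $\mathfrak B(\widetilde\calM)$ has continuous multipliers by Lemma~\ref{l:red}(i), and these satisfy $\mu=-\dot x$ and $Tz=x$. It follows that $\mathfrak B(\widetilde\calM)=\mathfrak B(\calM)$. By Step~1, $\widetilde A$ is a descriptor form of $\calM$, and Theorem~\ref{t:main}(i) applies.
\end{proof}

\subsection{The size of the constraint number}
\begin{thm}\label{t:sharp}
Let $\rho\ge0$ and $\rho'=\max\{\rho,1\}$.
\begin{enumerate}
\item[\rm(i)] For every smooth $\calM:\Theta\to\MM_{\nu,\rho}$, the number $\kappa=\kappa(\calM)$ satisfies
\[
\kappa\rho'+\tfrac12\kappa(\kappa-1)\le d .
\]
In particular, $\kappa=0$ if $d<\rho$. Also, $\kappa=0$ if $\Theta$ is contractible.
\item[\rm(ii)] For every $k\ge1$ there is a smooth family with loss rank $\rho$ and $\kappa=k$ on a compact manifold of dimension $k\rho'+\frac12k(k-1)$. For $\rho=0$ one can take $\Theta=SO(k+1)$ and
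\[
\calD(\theta)=\{(f,e):e-f=\theta(e+f)\}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $\Sigma_j$ be the set of pairs $(V,\calM)$, where $\calM\in\MM_{\nu,\rho}$ and $V$ is a $j$-dimensional subspace of $\ker\calM$. For such a pair, the contraction $K$ equals $-I$ on $V$ and hence leaves $V^\perp$ invariant. So $\Sigma_j$ is either empty or a smooth bundle over the Grassmannian of $j$-planes in $\R^\nu$, with fibre $\MM_{\nu-j,\rho}$. Proposition~\ref{p:orbit}(i) gives
\[
\dim\MM_{\nu,\rho}-\dim\Sigma_j=c_j:=j\rho+\tfrac12j(j-1).
\]
The projection $\pi_j:\Sigma_j\to\MM_{\nu,\rho}$ is proper, and its image is the closed set where $\dim\ker\calM\ge j$.

(i) Let $\GG^0$ be the identity component of $\GG_\nu$. The map $(\theta,g)\mapsto g\calM(\theta)$ on $\Theta\times\GG^0$ is a submersion. Its fibre product with $\pi_j$ is therefore a manifold of dimension $d+\dim\GG^0-c_j$, or empty. If $c_j>d$, it does not project onto $\GG^0$. In that case some constant $g\in\GG^0$ gives a homotopic family with $\dim\ker g\calM<j$ everywhere.

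We may assume $\kappa\ge1$. For $\rho\ge1$, the choice $j=\kappa$ shows that $c_\kappa\le d$, as claimed. For $\rho=0$ we have $\det K=(-1)^{\dim\ker\calM}$, so the parity of $\dim\ker\calM$ is constant on $\Theta$ and under homotopies. By adding $\calS_1$ if necessary, we make it the parity of $\kappa-1$. If $c_{\kappa+1}>d$, we obtain a homotopic family whose kernels have dimension at most $\kappa$, hence at most $\kappa-1$. This is impossible, so $c_{\kappa+1}=\kappa+\frac12\kappa(\kappa-1)\le d$. Finally, a family on a contractible manifold is homotopic to a constant, to which the case $d=0$ applies.

(ii) First let $\rho\ge1$. Take the Stiefel manifold
\[
\Theta=\{\theta\in\R^{(k+\rho)\times k}:\theta^\top\theta=I\},
\]
which is compact and connected of dimension $c_k$. The scattering matrix $K(\theta)=[\theta\ \,0]$ of size $k+\rho$ has loss rank $\rho$. By (i), it suffices to show $\kappa\ge k$.

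Every stabilization $\diag(K,I_i,-I_j)$ is homotopic to $\widetilde K=\diag(K,I_{i+j})$. Indeed, each entry $-1$ becomes $+1$ if we multiply from the right by a rotation through $\pi$ in the coordinate plane of that entry and a zero column of $K$. We show that the intersection number modulo $2$ of $\widetilde K$ and $\pi_k$ is $1$.

We use blocks of sizes $k$, $\rho$ and $i+j$. If $\widetilde Ka=-a$, then the third block of $a$ vanishes, and so does the second, because $\|\widetilde Ka\|=\|a\|$. Thus $\ker(I+\widetilde K)\subset V_0:=\R^k\times\{0\}$, with equality only at $\theta_0=-\sbvek I0$. So there is exactly one intersection point. It lies over $K_0=\diag(-I,0,I)$.

The tangent vectors of $\Sigma_k$ at $(V_0,K_0)$ are the velocities of the curves
\[
\bigl(\exp(t\Omega)V_0,\ \exp(t\Omega)\diag(-I,L(t))\exp(-t\Omega)\bigr),\qquad
\Omega=\begin{bmatrix}0&-\alpha^\top&-\beta^\top\\ \alpha&0&0\\ \beta&0&0\end{bmatrix},
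\]
where $L(t)$ is a contraction of loss rank $\rho$ with $L(0)=\diag(0,I)$. The image of such a vector under $\mathrm D\pi_k$ is
\[
\begin{bmatrix}0&-\alpha^\top&-2\beta^\top\\-\alpha&0&0\\-2\beta&0&0\end{bmatrix}+\diag(0,\dot L(0)).
\]
On the other hand, $\mathrm D\widetilde K$ is injective, and its values vanish outside the blocks $(1,1)$ and $(2,1)$. If the displayed matrix is one of these values, then $\alpha=0$, $\beta=0$ and $\dot L(0)=0$. Hence the sum of the two differentials is injective, and it is bijective by the dimension count. So the intersection is transversal.

Since $\Theta$ is compact and $\pi_k$ is proper, the intersection number modulo $2$ is a homotopy invariant. Every family homotopic to $\widetilde K$ therefore meets the image of $\pi_k$. This proves $\kappa\ge k$.

Now let $\rho=0$. Deleting the last column identifies $SO(k+1)$ with the Stiefel manifold used for $\rho=1$. Suppose that a stabilization of $K(\theta)=\theta$ is homotopic to an orthogonal family $K'$ with $\dim\ker(I+K')<k$ everywhere. Multiply the homotopy from the right by $\Pi=\diag(I_k,0,I)$, where the zero block has size one. This gives a homotopy of loss rank $1$ from a stabilization of the previous example to $K'\Pi$. If $K'\Pi a=-a$, then $\|\Pi a\|=\|a\|$, so $\Pi a=a$ and $K'a=-a$. Hence $\dim\ker(I+K'\Pi)<k$ everywhere, which contradicts the case $\rho=1$.
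\end{proof}

For lossless systems we obtain the following criteria.

\begin{cor}\label{c:lossless}
Let $\calD$ be a smooth family of Dirac structures with scattering matrix $K$.
\begin{enumerate}
\item[\rm(i)] $\calD$ has a continuous skew-symmetric descriptor form if and only if, for some $i$, the map $\diag(K,I_i):\Theta\to O(\nu+i)$ is homotopic to a constant. Equivalently, the class of $K$ in $\widetilde{KO}{}^{-1}(\Theta)$ vanishes. The form can then be chosen smooth, with at most $\nu+d+1$ multipliers.
\item[\rm(ii)] If $\dim\ker\calD$ is constant, such a form exists if and only if the bundle $\ker\calD$ is stably complex, that is, $\ker\calD\oplus\mathcal C$ is a trivial real bundle for some complex vector bundle $\mathcal C$.
\end{enumerate}
\end{cor}
\begin{proof}
(i) If such a form exists, then $\kappa=0$ by Theorem~\ref{t:main}(i). So a stabilization of $\calD$ is homotopic to $\gr^{-1}\!J$ with skew-symmetric $J$, and scaling $J$ to zero gives a constant. Multiplying the scattering matrices by a constant sign matrix turns the shorted ports into open ones. The converse and the last statement follow from Lemma~\ref{l:ops}(iii),(i) and Lemma~\ref{l:size}.

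(ii) Let $A=\sbmat{A_{11}}{A_{12}}{-A_{12}^\top}{A_{22}}$ be such a form. By (F1) and (F2), $A_{12}$ maps $\ker A_{22}$ isomorphically onto $\ker\calD$. So $A_{22}$ has constant rank. It is skew-symmetric and invertible on $\mathcal C=(\ker A_{22})^\perp$, where its orthogonal polar factor is a complex structure. Thus $\ker\calD\oplus\mathcal C\cong\Theta\times\R^\ell$.

Conversely, if $\ker\calD$ is stably complex, there is a smooth orthogonal splitting $\Theta\times\R^\ell=\mathcal V\oplus\mathcal C$ with $\mathcal V\cong\ker\calD$ and an orthogonal complex structure on $\mathcal C$. Let $A_{12}$ be this isomorphism and $A_{22}$ this complex structure, both extended by zero. Let $A_{11}=FG^\dagger$, which is smooth and skew-symmetric. The second block row of $A(e,\la)=(f,0)$ says that $e\perp\ker\calD$ and $\la\in\mathcal V$. Since $\calD=\{(FG^\dagger e+w,e):e\perp\ker\calD,\ w\in\ker\calD\}$, both (F1) and (F2) follow.
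\end{proof}

\begin{rem}
Let $\Theta$ be contractible, for instance the time axis or the state space $\R^n$. Let the resistors be given by $f_R=-\widetilde R(\theta)e_R$ with a smooth $\widetilde R=\widetilde R^\top\ge0$. In Theorem~\ref{t:equiv} we can then take $A_D$ skew-symmetric and $A_R=\widetilde R$. This gives a global smooth descriptor system whose dissipation matrix is just $\widetilde R$, extended by zeros. Both $\dim\ker\calD$ and $\rank\widetilde R$ may vary.
\end{rem}

\begin{ex}
\textbf{(a)} Let $\Theta=\R/\pi\mathbb Z$, let $V(\theta)$ be the line spanned by $(\cos\theta,\sin\theta)$, and let $\calD=V\times V^\perp$. This is the constraint of an unoriented knife edge, with reaction force in $V$ and velocity in $V^\perp$. The bundle $\ker\calD=V$ is the M\"obius bundle. It is not orientable, hence not stably complex. Since $d=1$, exactly one fictitious resistor is needed.

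\smallskip\noindent
\textbf{(b)} The lossless three-port $e-f=\theta(e+f)$, modulated by a rotation $\theta\in SO(3)$, needs exactly two fictitious resistors. More generally, consider any continuous rule that assigns a descriptor form to every Dirac structure with $\nu$ ports. By Theorems~\ref{t:main} and~\ref{t:sharp}(ii), it returns a dissipation matrix of rank at least $\nu-1$ for some input, however many multipliers it uses. The affine rule \eqref{e:univ} has rank $\nu$.
\end{ex}

\section{Conclusion, extensions and open problems}\label{s:concl}
The modulated geometric systems of Definition~\ref{d:geo} can always be written as smooth descriptor systems with the same solutions. In contrast to the constant case, the dissipation matrix may have to be larger than the physical dissipation. For a smooth composition of constant loss rank, the unavoidable excess among descriptor forms is the constraint number $\kappa$. It vanishes on contractible manifolds, and in the lossless case its largest possible value grows like $\sqrt{2\dim\Theta}$.

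Several questions remain. If the loss rank varies, Theorem~\ref{t:equiv} still applies, but we have no formula for the minimal rank of $W$. For a single nonlinear system with a fixed Hamiltonian, our lower bound covers descriptor forms of the interconnection. It does not exclude conversions that exploit the particular Hamiltonian, and a nonlinear version of Theorem~\ref{t:behav} would be of interest. We have also not tried to achieve the normalization $Q=I$ of \cite{GPPS23} under modulation.

Finally, we have worked over $\R$. The unitary group has an infinite fundamental group, so the proof of Proposition~\ref{p:factor} does not carry over to complex structures on non-compact $\Theta$. It would also be natural to study modulated versions of the Hilbert space correspondence in \cite{FR26}.

\end{document}
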